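\documentclass[11pt]{article}

\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\MM}{\mathfrak{M}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\ov}[1]{\overline{#1}}

\title{The price of uncertified redundancy: optimal coverage certificates for budgeted document selection}
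\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A corpus is reduced by discarding $K$ fragments in favour of fixed
representatives, and $B\le K$ fragments are then to be selected. We determine
how tightly the resulting loss of query coverage can be bounded from $n$
independent, fully labelled queries by a confidence bound that is valid for
every query distribution. Suppose that each discarded fragment differs from
its representative by more than $\eps$ with probability at most $\tau$, but
that this is not guaranteed to the auditor. At a fixed confidence level of at
least $3/4$, the smallest worst-case expected bound has order
\[
 \min\Bigl\{1,\ \eps+\min_{k\ge1}B^{1-1/k}\bigl(k/n+\tau K^{1/k}\bigr)\Bigr\}.
\]
One explicit certificate, which counts repeated disagreements of the same
fragment, attains this order for all $\eps$ and $\tau$. A uniform envelope
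therefore costs only order $1/n$ when it is true but uncertified. Redundancy
on average can instead require audits of size $B^{1/2}$, $B^{2/3}$, $B^{3/4}$
and so on. Inside each fixed step of this staircase we find the exact
asymptotic constant for $\eps=0$. For binary disagreement data we also show
that the pointwise infimum of all valid, monotone, symmetric certificates
becomes valid when multiplied by a universal constant.
\end{abstract}

\noindent\textbf{MSC2020 subject classifications:} Primary 62G15, 62C20; secondary 60C05, 68P20.

%% =====================================================================
\section{Introduction}\label{sec:intro}
%% =====================================================================

Document collections contain many fragments that serve almost the same
queries. It is natural to keep one representative of each group and to build
a knowledge base from the representatives alone. The risk is that the
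discarded fragments matter on rare queries, and that a selection of $B$ of
them turns many small advantages into a large one. An audit should bound this
loss without assuming the redundancy that it is meant to check. Since a
knowledge base can hold far more fragments than there are labelled queries,
audits of size $n$ much smaller than $B$ are of particular interest.

The question arises from the coverage certificates of \citet{Serdyukova26}.
Her Corollary~2 takes a bound on the loss from corpus reduction as an input.
Her Corollary~4 obtains a multiscale gain from a known uniform envelope on the
differences between selections and their representatives. Her Proposition~5
shows that a sample cannot certify such an envelope, and she concludes that
the gain depends on external certification. This leaves open how much the
missing guarantee costs in units of coverage, and what happens when the
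envelope fails on a small fraction of queries.

Earlier work on coverage addresses other targets. \citet{Kehne26} shows that
finding a selection within $\delta$ of the optimum takes order
$B\log K/\delta^2$ samples when $K=B^{1+\Omega(1)}$. The optimality-gap bound
of \citet{MakMortonWood99} avoids a union bound, but it is at least the
empirical gap, which can equal one whenever $n\le B$.
\citet{AnthonyNobari26} determine the label cost of certifying the mass missed
by a fixed filter when nothing is missed. In their problem there is no
maximization over a budgeted selection.

Our tools have well-known precedents. Bounding the probability of an
unobserved violation is the idea behind tolerance limits \citep{Wilks41} and
the rule of three \citep{HanleyLippmanHand83}. The exponent $1-1/k$ comes from
the generalized birthday problem \citep{KlamkinNewman67}, and it also governs
the estimation of R\'enyi entropy of integer order $k\ge2$
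\citep{AcharyaEtAl17}. Moment matching is the standard route to lower bounds
for symmetric properties of one discrete distribution
\citep{RaskhodnikovaEtAl09,Valiant11,WuYang19}, and
\citet{FerreiraPintoHarms25} give one-sided bounds for support size. Requiring
validity on a large class while measuring size on a smaller one follows
\citet{Low97}. To our knowledge, none of these works gives the optimal bound
for the best union of $B$ among $K$ arbitrarily dependent rare events.

We prove four results, for unit costs, fixed representatives and error
probability $\alpha\le1/4$. First, we determine the minimax expected size of
an honest certificate up to universal constants, jointly in
$n,B,K,\eps,\tau$ and $\alpha$ (Theorem~\ref{th:minimax}). Under mean-square
redundancy with polynomially related parameters, the necessary audit size
jumps through the values $B^{1-1/k}$ (Corollary~\ref{cor:staircase}). Second,
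for $\eps=0$ and inside the $k$th step, the optimal bound is asymptotically
\[
 \frac{\{k!\log(1/\alpha)\}^{1/k}B^{1-1/k}}{n}
\]
whenever this tends to zero and $B\to\infty$ (Theorem~\ref{th:sharp}). At
$95\%$ confidence the first three values are about $3/n$, $\sqrt{6B}/n$ and
$(18B^2)^{1/3}/n$. Third, among monotone symmetric rules for binary data, one
certificate is smallest up to a universal factor on \emph{every} audit outcome
(Theorem~\ref{th:least}). Fourth, a multiscale certificate that needs a
prespecified envelope can be made valid without it, at an additive cost of at
most $\log(1/\alpha)/n$ when the envelope is true
(Corollary~\ref{cor:envelope}).

%% =====================================================================
\section{Statistical model, certification problem, and notation}\label{sec:model}
%% =====================================================================

\subsection{Representatives and the representation gap}

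The corpus is the disjoint union of a finite nonempty set $\RR$ of
representatives and a set $[K]=\{1,\ldots,K\}$ of discarded fragments. A fixed
map $c:[K]\to\RR$ assigns the representatives. On a random query, fragment $j$
has relevance $r_j\in[0,1]$. The law $P$ of the relevance vector is unknown
and unrestricted. Put $h_S=\max_{j\in S}r_j$, with $h_\varnothing=0$, and
$F(S)=\EE_Ph_S$. For an integer budget $1\le B\le K$, the
\emph{representation gap} is
\[
 \rho(P)=\max_{S\subseteq\RR\cup[K],\,|S|\le B}F(S)
          -\max_{S\subseteq\RR,\,|S|\le B}F(S).
\]
If $|\RR|\le B$, this is the coverage regret of the selection $\RR$ itself.

The audit consists of $n$ independent relevance vectors with law $P$.
Throughout,
\[
 0<\alpha\le1/4,\qquad \ell=\log(1/\alpha)>1.
\]

\begin{definition}[Honest certificates and redundancy classes]\label{def:honest}
A possibly randomized statistic $\ov\rho\in[0,1]$ is \emph{honest} if
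$\PP_P\{\ov\rho\ge\rho(P)\}\ge1-\alpha$ for every $P$. For
$\eps,\tau\in[0,1]$, let $\cP(\eps,\tau)$ be the class of laws such that
\[
 P\{|r_j-r_{c(j)}|>\eps\}\le\tau\qquad\text{for every }j\in[K].
\]
The minimax size is
\[
 \MM(\eps,\tau)=\inf_{\ov\rho\text{ honest}}\ \sup_{P\in\cP(\eps,\tau)}\EE_P\,\ov\rho .
\]
\end{definition}

The case $\tau=0$ is a uniform envelope. Honesty is required for all laws,
including those outside $\cP(\eps,\tau)$.

\subsection{Activity and occupancy}

For a random vector $X\in\{0,1\}^K$, define its \emph{gain} by
\[
 G=\max_{T\subseteq[K],\,|T|\le B}\PP\{X_j=1\text{ for some }j\in T\}.
\]
For $t\in[0,1]$, the \emph{activity vector} $X^t$ has coordinates
$X^t_j=\ind\{r_j>r_{c(j)}+t\}$, and $G_t$ denotes its gain.

\begin{lemma}[Reduction to activity]\label{lem:activity}
For every $P$ and $\eps\in[0,1]$,
$\rho(P)\le\int_0^1G_t\,dt\le\eps+G_\eps$. If the representatives have
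relevance zero and the other relevances are binary, then $\rho(P)=G_0$.
\end{lemma}
\begin{proof}
Given $S$ with $|S|\le B$, replace each discarded fragment by its
representative to obtain $S'\subseteq\RR$. Then $|S'|\le B$ and
\[
 h_S-h_{S'}\le\max_{j\in S\cap[K]}(r_j-r_{c(j)})_+
 =\int_0^1\max_{j\in S\cap[K]}X_j^t\,dt .
\]
Take expectations, and note that $G_t$ is nonincreasing and at most one. The
last assertion follows from the definitions.
\end{proof}

In particular, $\rho\le\eps+B\tau$ on $\cP(\eps,\tau)$. If membership in the
class were guaranteed, this bound could be reported without any audit.

Let $\mathbf X$ be an $n\times K$ matrix of independent copies of $X$, with
column sums $N_1,\ldots,N_K$. Choose columns $j_1,\ldots,j_B$ that attain $G$.
In each row, keep the first $1$ among these columns and erase every other $1$.
This gives a matrix $\wt{\mathbf X}\le\mathbf X$ with at most one $1$ per row.
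Its sums in the chosen columns form the \emph{occupancy vector}
$M=(M_1,\ldots,M_B)$. It records $n$ independent balls, each of which lands in
cell $b$ with some probability $p_b$ and may miss all cells. We have
\begin{equation}\label{eq:occupancy}
 \sum_{b=1}^Bp_b=G,\qquad M_b\le N_{j_b}.
\end{equation}
We write $M^\delta$ for an occupancy vector with all $p_b=\delta/B$.

%% =====================================================================
\section{Collision certificates for rare activity}\label{sec:upper}
%% =====================================================================

If $B$ fragments have a large gain, some of them must be active repeatedly.
We measure repetition by
\[
 N^*=\max_{j\in[K]}N_j,\qquad Y_k=\sum_{j=1}^K\binom{N_j}{k}\quad(k\ge1).
\]
Two classical facts about multinomial counts will be used.
\begin{itemize}
\item[(F1)] The expectation of a Schur-convex function of the counts is a
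Schur-convex function of the cell probabilities \citep{Rinott73}. It is
therefore smallest for equal probabilities.
\item[(F2)] The counts are negatively associated. Consequently, if $Z$ is the
number of cells among $1,\ldots,B$ with at least $k$ balls, then
$\PP\{Z=0\}\le e^{-\EE Z}$ and $\PP\{Z\le\EE Z/2\}\le e^{-\EE Z/8}$
\citep{DubhashiRanjan98}.
\end{itemize}
The totals of $M$ and $M^G$ have the same law $\Bin(n,G)$. Conditioning on the
total and applying (F1) to $\ind\{f>y\}$ gives
\begin{equation}\label{eq:schur}
 \PP\{f(M)\le y\}\le\PP\{f(M^G)\le y\}
 \qquad\text{for every Schur-convex }f\text{ and every }y.
\end{equation}

\begin{proposition}[A birthday certificate]\label{prop:birthday}
Let
\[
 \delta_k=\sup\bigl\{\delta\in[0,1]:\PP\{\max\nolimits_bM_b^\delta<k\}>\alpha\bigr\},
 \qquad V(\mathbf X)=\delta_{N^*+1}.
\]
Then $\PP\{V(\mathbf X)<G\}\le\alpha$ for every law of $X$. Moreover,
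$\delta_1=1-\alpha^{1/n}\le\ell/n$, and $\delta_k\le\delta$ for every
$k\le n$ and $\delta\in[0,1]$ such that
\begin{equation}\label{eq:birthday}
 B\binom nk\Bigl(\frac\delta B\Bigr)^k\Bigl(1-\frac\delta B\Bigr)^{n-k}\ge\ell.
\end{equation}
\end{proposition}
\begin{proof}
The sequence $\delta_k$ is nondecreasing, and $\delta_{n+1}=1$. If
$G\le\delta_1$, the certificate never fails. Otherwise let $k$ be the largest
index with $\delta_k<G$. Failure means $N^*<k$. By \eqref{eq:occupancy} and
\eqref{eq:schur}, this has probability at most
$\PP\{\max_bM_b^G<k\}\le\alpha$.

The probability in the definition of $\delta_k$ is nonincreasing in $\delta$,
and it equals $(1-\delta)^n$ for $k=1$. The left side of \eqref{eq:birthday}
is the expected number of cells with exactly $k$ balls, so the last claim
follows from (F2).
\end{proof}

The function $k\mapsto\delta_k$ does not depend on $K$, and $V$ needs no union
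bound. To obtain the optimal order in every regime, we also use the number of
collisions.

\begin{lemma}[A large gain forces collisions]\label{lem:collisions}
Let $k\ge1$ be an integer, $y\ge0$ and $x\ge1$. If
\[
 nG\ge32\max\bigl\{x,\ kB^{1-1/k}(y+x)^{1/k}\bigr\},
\]
then $\PP\{Y_k\le y\}\le e^{-x}$.
\end{lemma}
\begin{proof}
Let $g(u)=u(u-1)\cdots(u-k+1)/k!$ for $u\ge k-1$, and $g(u)=0$ otherwise. This
function is convex and nondecreasing. It equals $\binom uk$ at nonnegative
integers, and $g(u)\ge(u/k)^k$ for $u\ge k$. By \eqref{eq:occupancy} and
\eqref{eq:schur}, it suffices to bound $\PP\{\sum_bg(M_b^G)\le y\}$. With
$\lambda=nG/B$, the hypothesis gives $n\ge k$ and
\begin{equation}\label{eq:mean-collisions}
 B\{\lambda/(4k)\}^k\ge8(y+x).
\end{equation}

Suppose that $\lambda\ge2k$. By the Chernoff bound, $\sum_bM_b^G\ge nG/2$
except with probability $e^{-nG/8}\le e^{-x}$. In that case Jensen's
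inequality and \eqref{eq:mean-collisions} give
$\sum_bg(M_b^G)\ge Bg(\lambda/2)\ge B\{\lambda/(2k)\}^k>y$.

Suppose that $\lambda<2k$. Form $k$ disjoint groups of
$\lfloor n/k\rfloor\ge n/(2k)$ balls. Each group hits a given cell with
probability at least $1-e^{-\lambda/(2k)}\ge\lambda/(4k)$. By
\eqref{eq:mean-collisions}, the number $Z$ of cells with at least $k$ balls
has mean at least $8(y+x)$. Since $\sum_bg(M_b^G)\ge Z$, (F2) completes the
proof.
\end{proof}

\begin{proposition}[A certificate adapting to the collision order]\label{prop:collision}
Define
\[
 U_\alpha(\mathbf X)=\min\Bigl\{1,\ \frac{32}n\min_{k\ge1}
 \max\bigl\{\ell+k,\ kB^{1-1/k}(Y_k+\ell+k)^{1/k}\bigr\}\Bigr\}.
\]
For every law of $X$, $\PP\{U_\alpha<G\}\le\alpha$. If $a_j=\PP\{X_j=1\}$, then
\begin{equation}\label{eq:oracle}
 \EE U_\alpha\le128\Bigl[\frac\ell n+\min_{k\ge1}B^{1-1/k}
 \Bigl\{\frac{k\ell^{1/k}}n+\Bigl(\sum_{j=1}^Ka_j^k\Bigr)^{1/k}\Bigr\}\Bigr].
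\end{equation}
\end{proposition}
\begin{proof}
For fixed $k$, the event that the $k$th candidate bound is below $G$ is either
empty or equal to $\{Y_k\le y\}$, for an integer $y$ that satisfies the
hypothesis of Lemma~\ref{lem:collisions} with $x=\ell+k$. The total failure
probability is therefore at most $\sum_{k\ge1}e^{-\ell-k}<\alpha$.

Whatever the dependence between columns,
$\EE Y_k=\binom nk\sum_ja_j^k\le(en/k)^k\sum_ja_j^k$. Also
\[
 (Y_k+\ell+k)^{1/k}\le Y_k^{1/k}+3\ell^{1/k},\qquad
 \ell+k\le\ell+kB^{1-1/k}\ell^{1/k}.
\]
Bound the maximum by the sum and use $\EE Y_k^{1/k}\le(\EE Y_k)^{1/k}$.
\end{proof}

%% =====================================================================
\section{Hiding a valuable selection among rare disagreements}\label{sec:hiding}
%% =====================================================================

The rare-query example of \citet{Serdyukova26} hides a disagreement that the
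sample never sees. In the next construction the valuable fragments may be seen
on many queries. Their collisions of order below $k$ are cancelled by
adjusting the activity rates of the other fragments. Matching moments of the
odds gives a lower bound on the likelihood ratio at every audit outcome, which
preserves the exact dependence on $\alpha$.

\begin{lemma}[Cancellation of low-order collisions]\label{lem:hiding}
Let $k\ge1$ and $1\le b\le B$ be integers, let $0<m\le K$ and $z>\tau$, and
assume that $\pi:=(nz)^k/k!<1$. If $k\ge2$, assume also that
\begin{equation}\label{eq:capacity}
 \tau>0,\qquad m\,(2ez/\tau)^{k-1}\le K.
\end{equation}
Then for every honest $\ov\rho$ there is $P\in\cP(0,\tau)$ such that
\[
 \PP_P\bigl\{\ov\rho<1-(1+z)^{-b}\bigr\}
 \le\exp\Bigl(\frac{m\pi}{1-\pi}\Bigr)
 \bigl[\alpha+\PP\{\Bin(K,m/K)<b\}\bigr].
\]
\end{lemma}
\begin{proof}
\emph{Interpolation.}
Put $d=k-1$ and $z_i=i\tau/d$ for $0\le i\le d$. If $d=0$, use the single node
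$z_0=0$. Let $L_0,\ldots,L_d$ be the values at $z$ of the Lagrange basis
polynomials for these nodes. With $0^0=1$, let
$\xi_s=z^s-\sum_iL_iz_i^s$ be the interpolation error for $x\mapsto x^s$. Then
\begin{equation}\label{eq:remainder}
 \xi_s=0\quad(0\le s<k),\qquad 0\le\xi_s\le z^s\quad(s\ge k).
\end{equation}
For the second claim, Newton's formula writes both the interpolant at $z$ and
the error as sums of divided differences multiplied by products of factors
$z-z_i>0$. Divided differences of $x^s$ at nonnegative nodes are nonnegative.
Hence the interpolant and the error are nonnegative, and their sum is $z^s$.

For $d\ge1$, condition \eqref{eq:capacity} gives
\[
 \sum_{i=0}^d|L_i|\le\sum_{i=0}^d\frac{z^d}{(\tau/d)^d\,i!\,(d-i)!}
 =\frac{(2dz/\tau)^d}{d!}\le(2ez/\tau)^d\le\frac Km.
\]
For $d=0$, likewise, $L_0=1\le K/m$.

\emph{Two priors.}
Write $\langle x\rangle$ for a unit mass at $x$. For $\omega\ge0$, set
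\[
 \mu_0=\omega\langle0\rangle+\sum_i(L_i)_+\langle z_i\rangle,\qquad
 \mu_1=\omega\langle0\rangle+\langle z\rangle+\sum_i(-L_i)_+\langle z_i\rangle.
\]
Thus $\int x^s\,d(\mu_1-\mu_0)=\xi_s$. For $v\in\{0,1\}$, define
\[
 W_v=\int(1+x)^n\,d\mu_v,\qquad \nu_v(dx)=(1+x)^n\mu_v(dx)/W_v.
\]
At $\omega=0$, the total mass of $\mu_1$ is $\sum_i(L_i)_+\le K/m$, and $z$ is
its largest support point. Hence $\nu_1\{z\}\ge m/K$. This probability
decreases continuously to zero as $\omega\to\infty$, so we can fix $\omega$
with $\nu_1\{z\}=m/K$.

Under prior $v$, draw $x_1,\ldots,x_K$ independently from $\nu_v$. Given these
values, let $P$ give the representatives relevance zero and the discarded
fragments independent Bernoulli relevances with means $x_j/(1+x_j)$. Under
prior $0$, always $P\in\cP(0,\tau)$. Let $\PP_v$ be the resulting law of the
audit and of any auxiliary randomness.

\emph{Comparison.}
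Under $\PP_v$ the $K$ columns are independent. A specified column with $s$
ones has probability
$\int x^s(1+x)^{-n}\,d\nu_v=W_v^{-1}\int x^s\,d\mu_v$. Since $\xi_s\ge0$,
\[
 \PP_0(A)\le(W_1/W_0)^K\,\PP_1(A)\qquad\text{for every event }A.
\]
By \eqref{eq:remainder},
\[
 1-\frac{W_0}{W_1}=\frac1{W_1}\sum_{s\ge k}\binom ns\xi_s
 \le\frac{(1+z)^n}{W_1}\,\PP\Bigl\{\Bin\Bigl(n,\frac z{1+z}\Bigr)\ge k\Bigr\}
 \le\frac{m\pi}K.
\]
Using $-\log(1-u)\le u/(1-u)$ and $m\le K$, we get
$(W_1/W_0)^K\le\exp\{m\pi/(1-\pi)\}$.

If at least $b$ of the $x_j$ equal $z$, then $\rho(P)\ge1-(1+z)^{-b}$. For
$A=\{\ov\rho<1-(1+z)^{-b}\}$, honesty therefore yields
$\PP_1(A)\le\alpha+\PP\{\Bin(K,m/K)<b\}$. Finally, some $P$ in the support of
prior $0$ satisfies $\PP_P(A)\le\PP_0(A)$.
\end{proof}

%% =====================================================================
\section{The optimal size of an honest certificate}\label{sec:minimax}
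%% =====================================================================

\subsection{Matching bounds for all parameters}

Define
\[
 \Psi(\tau)=\frac\ell n+\min_{k\ge1}B^{1-1/k}
 \Bigl(\frac{k\ell^{1/k}}n+\tau K^{1/k}\Bigr).
\]

\begin{theorem}[The price of uncertified redundancy]\label{th:minimax}
There is a universal constant $c_0>0$ such that, for all $n\ge1$,
$1\le B\le K$, $0<\alpha\le1/4$ and $\eps,\tau\in[0,1]$,
\[
 c_0\min\{1,\eps+\Psi(\tau)\}\le\MM(\eps,\tau)\le\min\{1,2\eps+512\Psi(\tau)\}.
\]
The upper bound is attained for all $(\eps,\tau)$ by the single honest
certificate
\[
 \ov\rho_{\mathrm{col}}=\min\Bigl\{1,\ 2\int_0^1U_{\alpha/2}(\mathbf X^t)\,dt\Bigr\},
\]
where $\mathbf X^t$ is the audited activity matrix at threshold $t$.
\end{theorem}
\begin{proof}
\emph{Upper bound.}
Let $I=\int_0^1G_t\,dt$ and
$J=\int_0^1G_t\ind\{U_{\alpha/2}(\mathbf X^t)<G_t\}\,dt$.
Proposition~\ref{prop:collision} gives $\EE J\le\alpha I/2$, so $J\le I/2$
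with probability at least $1-\alpha$. On that event,
\[
 2\int_0^1U_{\alpha/2}(\mathbf X^t)\,dt\ge2(I-J)\ge I\ge\rho(P)
\]
by Lemma~\ref{lem:activity}. This proves honesty. If $P\in\cP(\eps,\tau)$ and
$t\ge\eps$, every activity probability is at most $\tau$. Since
$\log(2/\alpha)\le2\ell$, inequality \eqref{eq:oracle} gives
$\EE U_{\alpha/2}(\mathbf X^t)\le256\Psi(\tau)$. For $t<\eps$, use
$U_{\alpha/2}\le1$.

\emph{Three elementary lower bounds.}
Give the representatives relevance zero. If all discarded fragments have
relevance $\eps$, then $\rho=\eps$. If $B$ of them are indicators of disjoint
events of probability $\min\{\tau,1/B\}$ and the others vanish, then
$\rho=\min\{1,B\tau\}$. Both laws belong to $\cP(\eps,\tau)$, and honesty
implies $\EE\ov\rho\ge3\rho/4$.

Next let $r_1$ be Bernoulli with mean $\delta=1-(2\alpha)^{1/n}$, with all
other relevances zero. The audit is identically zero with probability
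$2\alpha$. On the zero audit, an honest certificate must therefore be at least
$\delta$ with probability at least $1/2$. The law concentrated at zero belongs
to $\cP(\eps,\tau)$, and
$\delta\ge1-e^{-\ell/(2n)}\ge\frac14\min\{1,\ell/n\}$. Altogether,
\begin{equation}\label{eq:elementary}
 \MM(\eps,\tau)\ge\tfrac18\max\bigl\{\eps,\ \min\{1,B\tau\},\ \min\{1,\ell/n\}\bigr\}.
\end{equation}

\emph{The collision lower bound.}
Put $\ell_0=\min\{\ell,3B\}$ and $\beta=e^{-\ell_0}\in[\alpha,1/4]$. An honest
certificate is also honest with $\beta$ in place of $\alpha$. Let
\[
 u_k=\frac kn\Bigl(\frac{\ell_0}B\Bigr)^{1/k},\qquad
 v_k=\tau\Bigl(\frac KB\Bigr)^{1/k},\qquad
 w=\min_{k\ge1}\max\{u_k,v_k\}.
\]
We have $\Psi(\tau)\le2\ell/n+2Bw$. This is immediate if $\ell=\ell_0$.
Otherwise it follows from $k(\ell/B)^{1/k}\le k+\ell/B\le nu_k+\ell/B$. By
\eqref{eq:elementary}, it remains to bound $\MM(\eps,\tau)$ below by a
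universal multiple of $\min\{1,Bw\}=600Bz$, where
\[
 z=\min\{w,1/B\}/600 .
\]
If $K<24B$, then $Bw\le B\max\{u_1,v_1\}\le\max\{\ell/n,24B\tau\}$, and
\eqref{eq:elementary} suffices. It also suffices if $z\le\tau$.

Assume now that $K\ge24B$ and $z>\tau$. Let $k$ be the least index with
$v_k<600z$; it exists because $v_k\to\tau$. As $600z\le w$, we have
$u_k\ge600z$. We apply Lemma~\ref{lem:hiding} with error probability $\beta$,
$m=24B$ and $b=B$. If $k\ge2$, then $v_{k-1}\ge600z$. Hence $\tau>0$ and
\[
 m(2ez/\tau)^{k-1}\le24K(2e/600)^{k-1}\le K,
\]
which is \eqref{eq:capacity}. Furthermore,
\[
 \pi\le\Bigl(\frac{enz}k\Bigr)^k\le\Bigl(\frac e{600}\Bigr)^k\frac{\ell_0}B
 \le\frac{\ell_0}{220B}\le\frac3{220},
\]
so $m\pi/(1-\pi)\le\ell_0/4$. The Chernoff bound gives
$\PP\{\Bin(K,m/K)<B\}\le e^{-m/8}=e^{-3B}\le\beta$. Thus, for some
$P\in\cP(0,\tau)\subseteq\cP(\eps,\tau)$,
\[
 \PP_P\{\ov\rho<1-(1+z)^{-B}\}\le2\beta^{3/4}<3/4.
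\]
Since $1-(1+z)^{-B}\ge Bz/(1+Bz)\ge Bz/2$, we obtain $\EE_P\ov\rho\ge Bz/8$.
\end{proof}

Giving up the guarantee of redundancy thus replaces $B\tau$ by $\Psi(\tau)$.
The two can differ by a power of $B$. The next consequence concerns
redundancy measured in mean square.

\begin{corollary}[A staircase of audit sizes]\label{cor:staircase}
Fix $\alpha$ and $\kappa,\eta>0$. Let $B\to\infty$, $n=n(B)$ and
$K=\lceil B^{1+\kappa}\rceil$. Let $\cP_2$ be the class of laws with
$\EE(r_j-r_{c(j)})^2\le B^{-1-\eta}$ for all $j\in[K]$. Honest certificates
with $\sup_{P\in\cP_2}\EE_P\ov\rho\to0$ exist if and only if
\[
 \frac n{B^{1-1/k}}\to\infty,\qquad\text{where }k=\lfloor\kappa/\eta\rfloor+1.
\]
\end{corollary}
\begin{proof}
Put $\tau=B^{-1-\eta}$. For large $B$, Markov's inequality gives
\[
 \cP(0,\tau)\subseteq\cP_2\subseteq\cP(1/\log B,\ \tau\log^2B).
\]
In the minimum defining $\Psi(\tau)$, an index $i<k$ contributes at least
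$B^{\kappa/i-\eta}\ge1$, and an index $i\ge k$ contributes at least
$B^{1-1/k}/n$. The lower bound of Theorem~\ref{th:minimax} gives necessity.
For sufficiency, use its upper bound for the largest class, with index $k$,
and note that $\kappa/k<\eta$.
\end{proof}

On $\cP_2$ the true gap is at most $B^{-\eta/2}$, by the inequality in the
proof of Lemma~\ref{lem:activity} and Cauchy--Schwarz. The staircase is
therefore entirely a cost of certification.

\subsection{The exact constant on each step}

\begin{theorem}[A rule of three for budgeted coverage]\label{th:sharp}
Fix $\alpha$ and an integer $k\ge1$. Let $n,B\to\infty$, with $K\ge B$ and
$\tau$ varying so that
\[
 \theta:=\frac{(k!\,\ell)^{1/k}B^{1-1/k}}n\to0,\qquad K(n\tau)^k\to0,
\]
and, if $k\ge2$, $K(n\tau)^{k-1}/B^{1/k}\to\infty$.
\begin{itemize}
\item[(i)] The certificate $V(\mathbf X^0)$ is honest, and for every $\gamma>1$,
\[
 \inf_{P\in\cP(0,\tau)}\PP_P\{V(\mathbf X^0)\le\gamma\theta\}\to1.
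\]
\item[(ii)] For every sequence of honest certificates and every $0<\gamma<1$,
\[
 \limsup\ \inf_{P\in\cP(0,\tau)}\PP_P\{\ov\rho\le\gamma\theta\}
 \le\alpha^{1-\gamma^k}<1.
\]
\end{itemize}
\end{theorem}
\begin{proof}
(i) Honesty follows from Lemma~\ref{lem:activity} and
Proposition~\ref{prop:birthday}. Uniformly over the class,
$\PP\{N^*\ge k\}\le K(n\tau)^k\to0$, and $V\le\delta_k$ when $N^*<k$. For
$\delta=\gamma\theta$ we have $n\delta/B\to0$, so the left side of
\eqref{eq:birthday} tends to $\gamma^k\ell>\ell$. Hence
$\delta_k\le\gamma\theta$ eventually.

(ii) Fix $\gamma'\in(\gamma,1)$. In Lemma~\ref{lem:hiding}, take $m=B$,
$z=\gamma'\theta/B$ and $b=\lceil B-B^{2/3}\rceil$. Then $nz$ is a constant
multiple of $B^{-1/k}$, whereas $n\tau=o(K^{-1/k})=o(B^{-1/k})$. Thus $z>\tau$
eventually. For $k\ge2$, the ratio $B(2ez/\tau)^{k-1}/K$ is a constant multiple
of $B^{1/k}/\{K(n\tau)^{k-1}\}\to0$, so \eqref{eq:capacity} eventually holds.

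Next, $m\pi=(\gamma')^k\ell$ and $\pi\to0$. By Chebyshev's inequality,
$\PP\{\Bin(K,B/K)<b\}\le B^{-1/3}$. Since $Bz\to0$, we also have
$1-(1+z)^{-b}\sim\gamma'\theta$, which eventually exceeds $\gamma\theta$. The
lemma bounds the upper limit in (ii) by $\alpha^{1-(\gamma')^k}$. Let
$\gamma'\downarrow\gamma$.
\end{proof}

The same rule $V$ serves every $k$. For $k\ge2$, the conditions on $\tau$ say
that
\[
 (B^{1/k}/K)^{1/(k-1)}\ll n\tau\ll K^{-1/k},
\]
and this range is nonempty whenever $K/B\to\infty$. Within it the true gap is
at most $B\tau=o(\theta)$.

\begin{remark}[Stratified and sequential audits]
The lower bounds extend to designs that label at most $n$ queries in total,
chosen on the basis of observable contexts and earlier labels, with $\RR$ and
$c$ fixed in advance. Indeed, make the contexts independent of the relevance
vector. The output of the design is then a randomized function of $n$
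independent relevance vectors, regardless of how many unlabelled contexts it
sees.
\end{remark}

%% =====================================================================
\section{A nearly smallest certificate on every audit outcome}\label{sec:least}
%% =====================================================================

\citet{Serdyukova26} cautions that the minimum of two valid certificates need
not be valid. Among bounds that respect a \emph{total} order on the sample
space, there is a smallest valid one \citep{Buehler57}. Without such an order,
related problems for bounded means have no smallest valid rule
\citep{LearnedMillerBissias25,MingEtAl26}. We show that, for the gain, taking
the minimum over all monotone symmetric rules costs only a constant factor.

\begin{definition}[Regular rules]
A function $U:\{0,1\}^{n\times K}\to[0,1]$ is \emph{regular} if it is
nondecreasing in each entry and invariant under permutations of rows and of
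columns. It is \emph{valid} if $\PP\{U(\mathbf X)<G\}\le\alpha$ for every row
law. Let $U_*$ be the pointwise infimum of all valid regular rules.
\end{definition}

Both $V$ and $U_\alpha$ are valid and regular. The proof rests on a comparison
of two independent Poisson samples after sorting. Write $Z^\downarrow$ for the
decreasing rearrangement of a vector $Z$.

\begin{lemma}[Domination of sorted Poisson counts]\label{lem:poisson}
Let $\lambda_1,\ldots,\lambda_B\ge0$, and let $Z'_b\sim\Poi(\lambda_b)$ and
$Z_b\sim\Poi(e^8\lambda_b)$ all be independent. Put
$D=\sum_b\bigl((Z')^\downarrow_b-Z^\downarrow_b\bigr)_+$. Then
$\PP\{D\ge d\}\le2e^{-3d}$ for every integer $d\ge1$.
\end{lemma}
\begin{proof}
Cells with $\lambda_b=0$ may be omitted. Let
$\Delta_k=\sum_b(\ind\{Z'_b\ge k\}-\ind\{Z_b\ge k\})$. Counting the pairs
$(b,k)$ with $Z^\downarrow_b<k\le(Z')^\downarrow_b$ gives
$D=\sum_{k\ge1}(\Delta_k)_+$.

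\emph{One level.}
Let $\Gamma$ have density $x^{k-1}e^{-x}/(k-1)!$ on $(0,\infty)$. The odds that
a $\Poi(\lambda)$ variable is at least $k$ are
$\Omega(\lambda)=\PP\{\Gamma\le\lambda\}/\PP\{\Gamma>\lambda\}$. Put $t=e^4$
and $A=t^ke^{-(t-1)\lambda}$. A change of variables gives
\[
 \PP\{\Gamma\le t\lambda\}\ge A\,\PP\{\Gamma\le\lambda\},\qquad
 \PP\{\Gamma>t\lambda\}\le A\,\PP\{\Gamma>\lambda\}.
\]
Both inequalities also hold with $1$ in place of $A$. Hence
$\Omega(t\lambda)/\Omega(\lambda)\ge\max\{A,1/A\}$. This is at least
$(t/e)^k=e^{3k}$ if $\lambda\le k/t$. It is also at least $e^{3k}$ if
$\lambda\ge k$, because $e^t\ge t^2$. For any $\lambda$, one of these cases
applies to $\lambda$ or to $t\lambda$. Therefore
$\Omega(e^8\lambda)\ge e^{3k}\Omega(\lambda)$.

It follows that each summand $\zeta$ of $\Delta_k$ satisfies
$\PP\{\zeta=1\}\le e^{-3k}\PP\{\zeta=-1\}$, and hence $\EE e^{3k\zeta}\le1$.
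By independence and Markov's inequality,
\begin{equation}\label{eq:one-level}
 \PP\{\Delta_k\ge1\}\le e^{-3k}.
\end{equation}

\emph{Several levels.}
For a finite set $I$ of positive integers, put $f(x)=|I\cap[1,x]|$. Let $\nu$
have density proportional to $e^{8f}$ with respect to $\Poi(\lambda_b)$. The
density of $\Poi(e^8\lambda_b)$ with respect to $\nu$ is proportional to
$e^{8(x-f(x))}$, which is nondecreasing on the integers. So
$\Poi(e^8\lambda_b)$ is stochastically larger than $\nu$, and
\[
 \EE e^{-8f(Z_b)}\le\int e^{-8f}\,d\nu=1/\EE e^{8f(Z'_b)}.
\]
Since $\sum_{k\in I}\Delta_k=\sum_b\{f(Z'_b)-f(Z_b)\}$, Markov's inequality
gives
\begin{equation}\label{eq:many-levels}
 \PP\Bigl\{\sum_{k\in I}\Delta_k\ge d\Bigr\}\le e^{-8d}.
\end{equation}

If $D\ge d$, then either $\Delta_k\ge1$ for some $k\ge d$, or the event in
\eqref{eq:many-levels} occurs for some $I\subseteq\{1,\ldots,d-1\}$. By
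\eqref{eq:one-level} and \eqref{eq:many-levels}, the total probability is at
most $\sum_{k\ge d}e^{-3k}+2^{d-1}e^{-8d}\le2e^{-3d}$.
\end{proof}

\begin{theorem}[Choosing the best regular rule after the audit]\label{th:least}
Let $C=8e^{10}$. For all $n\ge1$, $1\le B\le K$ and $0<\alpha\le1/4$, the rule
$\min\{1,CU_*\}$ is valid and regular. On every activity matrix it is at most
$C$ times any other valid regular rule.
\end{theorem}
\begin{proof}
Only validity needs proof. Write $\mathbf x'\preceq\mathbf x$ if
$\mathbf x'\le\mathbf x$ after some permutation of rows and of columns. Let
$\mathbf X'$ have independent rows from a law with gain $G'$. For every fixed
$\mathbf x$,
\begin{equation}\label{eq:forced}
 \PP\{\mathbf X'\preceq\mathbf x\}>\alpha\quad\Longrightarrow\quad U_*(\mathbf x)\ge G'.
\end{equation}
Indeed, a regular rule with $U(\mathbf x)<G'$ fails whenever
$\mathbf X'\preceq\mathbf x$.

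Fix a row law with $G>0$, and take $p$, $M$ and $\wt{\mathbf X}$ as in
\eqref{eq:occupancy}. Let $\mathbf X'$ be independent of $\mathbf X$, with
independent rows that have a single $1$ in column $j_b$ with probability
$p_b/C$ and are otherwise zero. Its gain is $G/C$. Let $M'$ be its sums in the
columns $j_1,\ldots,j_B$. Both $\mathbf X'$ and $\wt{\mathbf X}$ have at most
one $1$ per row. Hence $(M')^\downarrow\le M^\downarrow$ implies
$\mathbf X'\preceq\wt{\mathbf X}\le\mathbf X$. By \eqref{eq:forced}, it
suffices to show that
\begin{equation}\label{eq:goal}
 \PP\{\phi(M)>\alpha\}\ge1-\alpha,\qquad\text{where }
 \phi(y)=\PP\{(M')^\downarrow\le y^\downarrow\}.
\end{equation}
If $n<2\ell$, this holds because $\phi(M)\ge(1-G/C)^n\ge e^{-4\ell/C}>\alpha$.

Let $n\ge2\ell$. Extend the sequence of balls defining $M$, and count its
first $\Poi(n/e^2)$ members, with the Poisson number drawn independently. This
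gives independent $Z_b\sim\Poi(np_b/e^2)$. We have $Z\le M$ except with
probability at most
\[
 \PP\{\Poi(n/e^2)\ge n\}\le e^{-n}\le\alpha^2\le\alpha/4.
\]
Take independent $Z'_b\sim\Poi(np_b/e^{10})$, and apply
Lemma~\ref{lem:poisson} with $d=\lceil\ell\rceil$. It gives
$\PP\{D\ge\ell\}\le2\alpha^3$. By Markov's inequality,
$\PP\{D<\ell\mid Z\}\ge1/2$ outside an event of probability at most
$4\alpha^3\le\alpha/4$.

Keep each ball of $Z'$ independently with probability $1/4$, and call the
result $Z''$. Its coordinates are independent with laws $\Poi(2np_b/C)$. Given
$Z$ and $Z'$, there are $D$ balls whose removal ensures
$(Z'')^\downarrow\le Z^\downarrow$. Outside the last exceptional event,
therefore,
\[
 \PP\{(Z'')^\downarrow\le Z^\downarrow\mid Z\}\ge\tfrac12(3/4)^\ell
 >\tfrac12\sqrt\alpha\ge\alpha.
\]
One row of $\mathbf X'$ is nonzero with probability $G/C\le1-e^{-2G/C}$, and
it then falls in cell $b$ with probability $p_b/G$. It can thus be coupled
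below a vector of independent $\Poi(2p_b/C)$ counts. Summing over rows shows
that $M'$ is stochastically dominated by $Z''$. Hence
$\phi(M)\ge\phi(Z)>\alpha$ outside the two exceptional events, which proves
\eqref{eq:goal}.
\end{proof}

\begin{remark}[Scope of the constant]
The constant $C$ has not been optimized and is too large for practical use.
The content of the theorem is that it does not depend on $n$, $B$, $K$ or
$\alpha$, or on the number of rules compared.
\end{remark}

%% =====================================================================
\section{Consequences for multiscale regret certificates}\label{sec:consequences}
%% =====================================================================

Fix $\eps$ and a selection $\wh S$ before the audit. For $j\in[K]$, let
$\wt r_j$ be the point of $[r_{c(j)}-\eps,r_{c(j)}+\eps]$ nearest to $r_j$, and
leave the representatives unchanged. These clipped scores lie in $[0,1]$ and
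satisfy the envelope by construction. Write $\wt h_T$ for their coverage. A
certificate that requires a known envelope, such as the two-level bound of
\citet{Serdyukova26}, can therefore be applied to $\wt h_T-h_{\wh S}$.

\begin{corollary}[Multiscale bounds without a certified envelope]\label{cor:envelope}
Suppose that, with probability at least $1-\alpha'$, statistics $\wt U_T$
satisfy $\EE(\wt h_T-h_{\wh S})\le\wt U_T$ for all $T$ in a family of
selections of size at most $B$. Then, with probability at least
$1-\alpha'-\alpha$,
\[
 F(T)-F(\wh S)\le\wt U_T+V(\mathbf X^\eps)\qquad\text{for all $T$ in the family.}
\]
If $P\in\cP(\eps,0)$, then almost surely clipping changes no score and
$V(\mathbf X^\eps)\le\ell/n$.

For a stratified audit with $n_h\ge1$ independent queries from stratum $h$,
the same statements hold with $V$ replaced by the largest of the stratumwise
certificates and $n$ replaced by $\min_hn_h$.
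\end{corollary}
\begin{proof}
Since $r_j\le\wt r_j+X_j^\eps$, we have $F(T)\le\EE\wt h_T+G_\eps$. Apply
Proposition~\ref{prop:birthday}. Under the envelope, $N^*=0$ and $V=\delta_1$.
In the stratified case, $G_\eps$ is at most the largest stratumwise gain. It
is enough that the certificate holds in one fixed stratum attaining that
maximum, so no union bound over strata is needed.
\end{proof}

For example, \citet{Serdyukova26} reports a mean one-stage two-level
certificate of $0.224$ with a known envelope and $0.381$ without it, at
$n_h=400$ and $\eps=0.05$. Her flat certificate has mean $0.276$. The envelope
is true in that design. With $\alpha=0.005$, Corollary~\ref{cor:envelope} adds
less than $0.014$ to the first figure and requires no external guarantee. The
total error probability becomes $0.055$ in place of $0.05$.

\begin{remark}[Smaller radii cannot achieve the optimal rate]
Let the representatives have relevance zero. On each query, let one uniformly
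chosen discarded fragment have relevance one and the others zero. This law
lies in $\cP(0,1/K)$ and has $\rho=B/K$. If $n\le B$, some feasible selection
covers the whole audit. Any certificate that adds nonnegative radii to the
empirical contrasts of all feasible competitors, and then maximizes, is
therefore equal to one. In contrast, Theorem~\ref{th:minimax} with $k=2$ gives
$\EE\ov\rho_{\mathrm{col}}\to0$ for fixed $\alpha$, as soon as
$n/\sqrt B\to\infty$ and $K/B\to\infty$.
\end{remark}

\paragraph{Numerical illustration.}
Take $B=10^6$, $n=10^5$ and $\alpha=0.05$, so that $\ell<3$. The left side of
\eqref{eq:birthday} exceeds $3.1$ at $(k,\delta)=(2,0.025)$ and at
$(k,\delta)=(3,0.27)$. This gives the following finite-sample bounds, for any
$K\ge B$.
\begin{center}
\begin{tabular}{@{}lccc@{}}\hline
Largest activity count $N^*$ & $0$ & $1$ & $2$\\ \hline
Upper bound on $V$ & $0.00003$ & $0.025$ & $0.27$\\
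Value of $\theta$ for $k=N^*+1$ & $0.00003$ & $0.0245$ & $0.262$\\ \hline
\end{tabular}
\end{center}

\paragraph{Summary.}
The cost of uncertified redundancy is governed by the first order of collision
that harmless disagreements cannot imitate. We have determined this cost up to
universal constants for all parameters, and with its exact asymptotic constant
in the regimes of Theorem~\ref{th:sharp}. The exact constants between those
regimes remain open. All bounds count fully labelled queries and concern the
certified size of the representation gap. The regret of a selection made
within the reduced corpus must be bounded separately and added.

\end{document}
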